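# The probability of improving on the sample covariance for high dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage lowers the expected Frobenius loss of the sample covariance matrix. We ask with what probability an estimator can be guaranteed to lower the realized loss, given $T$ mean zero observations in dimension $N$, as both grow. Consider stationary data with polynomial strong mixing, bounded eighth moments, nondegenerate sampling error and $\|\Sigma\|_2^2\asymp N^\gamma$, $1\le\gamma\le2$. The critical sample size is then $N^{4-2\gamma}$. Well below it, a capped version of linear shrinkage succeeds with probability tending to one. Well above it, no estimator can guarantee more than one half in the limit, even under the conditions of Sancetta (2008). Linear shrinkage towards a multiple of the identity already fails above $N^{(8-4\gamma)/3}$. For iid data we find the exact limit of the best guarantee. It is $\Phi(2\sqrt c)$ when $N^2/T\to c>0$, under an eigenvalue lower bound and a moment bound. It is $\Phi(\sqrt{2c/3})$ when $N^3/T\to c$ and the data are Gaussian.

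*AMS subject classification:* 62H12; 62C20

*Keywords:* Lower bound; Pitman closeness; Sample covariance matrix; Shrinkage; Weak dependence

## 1. Introduction

This paper studies when a large sample covariance matrix can be replaced by an estimator that is very likely to be closer to the truth. A user with a single data set cares about the loss on that data set. A reduction in expected loss says little about this if the reduction is smaller than its own fluctuations.

Ledoit and Wolf [11] shrink the sample covariance linearly so as to minimize expected loss. Sancetta [15] extends the method to time series with unrestricted cross-dependence, in a regime where the optimal weight tends to zero. His Theorem 1 compares the feasible and unfeasible shrunk estimators, and his Section 2.1 reads it as a guarantee that shrinkage beats the sample covariance with high probability. Later work improves the estimated weight and widens the choice of targets [2,13], still with expected loss as the objective.

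The probability that one estimator is closer than another is Pitman's criterion [14]. Stein rules dominate the normal sample mean in this sense [16], and equivariant scale estimators are compared in [12]. Trippe et al. [17] stress that lower risk can go with higher loss on most samples, and give confidence statements for a given pair of estimates. To our knowledge, the best probability that can be guaranteed over all covariance estimators has not been determined.

Our goal is to find this probability. The guarantee suggested in [15] turns out to be false in general, and in part of the range considered there no other estimator can provide it. We locate the boundary, give an estimator that works up to it, and compute the transition exactly for iid data. The negative results use independent observations. The positive result for time series assumes strong mixing in place of the covariance condition of [15].

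Section 2 states the results, Section 3 describes the examples behind the negative ones, and Section 4 has the proofs.

We write $\langle A,B\rangle=\operatorname{tr}(A'B)$, $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $|\cdot|$ for the Euclidean norm. The positive semidefinite order is $\preceq$, the vector of ones is $\mathbf 1$, and $\Phi$ is the standard normal distribution function. Constants in $\lesssim$ and $\asymp$ depend at most on the constants $a$ and $M$ below.

## 2. Improvement on the sample covariance matrix

Let $Y_1,\dots,Y_T\in\mathbb R^N$ have mean zero and covariance $\Sigma$, and put $S:=T^{-1}\sum_tY_tY_t'$. The gain of an estimator $\tilde\Sigma=S+D$ is
$$g(\tilde\Sigma):=\|S-\Sigma\|_2^2-\|\tilde\Sigma-\Sigma\|_2^2=2\langle D,\Sigma-S\rangle-\|D\|_2^2.\tag{1}$$

**Definition 1.** For a class $\mathcal P$ of laws, $\pi(\mathcal P):=\sup_{\tilde\Sigma}\inf_{P\in\mathcal P}P(g(\tilde\Sigma)>0)$. The supremum is over all estimators, which may be randomized and may depend on $\mathcal P$.

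Define
$$F:=N^{-1}\operatorname{tr}(\Sigma)I,\qquad \hat F:=N^{-1}\operatorname{tr}(S)I,\qquad \tau:=\mathbb E\|S-\Sigma\|_2^2 .$$
Fix $a>3$, $M\ge25$ and $\gamma\in[1,2]$.

**Condition 1.** $(Y_t)$ is strictly stationary, $\max_i\mathbb EY_{ti}^8\le M$, and its strong mixing coefficients satisfy $\theta_r\le Mr^{-a}$.

**Condition 2.** $\|\Sigma\|_2^2\le MN^\gamma$, $\|\Sigma-F\|_2^2\ge N^\gamma/M$ and $\tau\ge N^2/(MT)$.

Let $\mathcal P_\gamma$ be the class of laws satisfying both conditions. The role of the dimension is played by
$$n:=N^{2-\gamma}.$$
Given $\lambda>0$ and a statistic $\hat\tau\ge0$, the capped shrinkage estimator is
$$\tilde\Sigma_\lambda:=S+\hat\alpha\{f(\hat F)-f(S)\},\qquad f(x):=\frac{\lambda x}{\lambda+x},\qquad \hat\alpha:=\frac{\hat\tau}{\|S-\hat F\|_2^2}\wedge1,\tag{2}$$
where $f$ acts on eigenvalues and $\hat\alpha:=1$ if $S=\hat F$. No eigenvalue moves by more than $\hat\alpha\lambda$. The case $\lambda=\infty$ is linear shrinkage, $\tilde\Sigma_\infty=\hat\alpha\hat F+(1-\hat\alpha)S$.

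**Theorem 1.** *Let $N,T\to\infty$.*

(1) *If $T/n^2\to\infty$, then $\limsup\pi(\mathcal P_\gamma)\le1/2$. This remains true for the subclass of iid laws with coordinates in $\{-1,1\}$.*

(2) *If $T/n^2\to0$, then $\pi(\mathcal P_\gamma)\to1$. More precisely, let $\lambda=N/(s\sqrt T)$, where $s\to\infty$, $s\le\log T$ and $s\sqrt T/n\to0$. Uniformly over $\mathcal P_\gamma$,*
$$g(\tilde\Sigma_\lambda)\ge\hat\alpha\{2\tau(1+o_p(1))-\hat\tau\}.\tag{3}$$

(3) *If $T/n^{4/3}\to\infty$, there are iid laws in $\mathcal P_\gamma$ under which*
$$P\{g(\alpha\hat F+(1-\alpha)S)>0\text{ for some }\alpha>0\}\to1/2 .$$
*If $T/n^{4/3}\to0$, inequality (3) holds with $\lambda=\infty$, uniformly over the iid laws in $\mathcal P_\gamma$.*

For independent data the transition can be computed. Let $\mathcal I$ be the class of all iid mean zero laws with finite covariance $\Sigma\succeq I$. Let $\mathcal I_8$ be the subclass with $\mathbb E(Y_t'\Sigma^{-1}Y_t)^4\le N^5$.

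**Theorem 2.** (1) *For all $N$ and $T$, $\pi(\mathcal I)\ge1-\exp\{-N(N-1)/(2T)\}$.*

(2) *If $N\to\infty$ and $N^2/T\to c\in(0,\infty)$, then $\pi(\mathcal I_8)\to\Phi(2\sqrt c)$. If instead $c=0$, then $\limsup\pi(\mathcal I_8)\le1/2$.*

Let $\mathcal G$ be the class of iid mean zero Gaussian laws with arbitrary nonsingular $\Sigma$.

**Theorem 3.** *If $N,T\to\infty$ and $N^3/T\to c\in[0,\infty]$, then $\pi(\mathcal G)\to\Phi(\sqrt{2c/3})$.*

### 2.1. Remarks on the theorems

The optimal linear weight is $\alpha_0=\tau/(\tau+\|\Sigma-F\|_2^2)\asymp n/(n+T)$. For our target, Condition 1(4) of [15] says that $n=o(T)$. In that regime Theorem 1 distinguishes three ranges.

- If $\alpha_0\gg T^{-1/4}$, linear shrinkage of iid data succeeds with high probability.
- If $T^{-1/2}\ll\alpha_0\ll T^{-1/4}$, linear shrinkage can fail half of the time, however its positive weight is chosen, while (2) succeeds.
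- If $\alpha_0\ll T^{-1/2}$, every estimator fails about half of the time or more under some law in the class.

When $\gamma=2$, the last case applies whatever the ratio $N/T$.

The gain in (3) is of full size. If $n=o(T)$ and $\hat\tau/\tau\to1$ in probability, then $\hat\alpha/\alpha_0\to1$ in probability and the bound equals $\alpha_0\tau(1+o_p(1))$. The expected gain of the unfeasible estimator $\alpha_0F+(1-\alpha_0)S$ is exactly $\alpha_0\tau$. Hence (2) obtains with high probability what the optimal linear rule obtains on average. Limiting the size of a shrinkage step goes back to Efron and Morris [8], and Bartz and Müller [1] exempt leading eigendirections from shrinkage.

Theorems 2 and 3 measure the cost of unrestricted cross-dependence: the critical sample size falls from $N^3$ to $N^2$. The scale $T\asymp N^3$ is also the one at which a Wishart matrix becomes indistinguishable from a symmetric Gaussian matrix [4,10], though we do not use that fact.

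### 2.2. Remarks on the technical conditions

Condition 1 controls the time dependence of arbitrary quadratic forms in $Y_t$, which the proof of Theorem 1(2) needs. We do not claim that part under the entrywise Condition 2 of [15]. The laws used for the negative statements in Theorem 1 are iid with nondegenerate coordinates, and $n=o(T)$ there. They therefore satisfy the conditions of [15], with the target of its Example 1. They contradict the interpretation of Theorem 1 of [15] mentioned in the introduction, not that theorem itself.

In Condition 2, $\gamma$ has the same meaning as in [15], and the bound on $\tau$ is the order stated in its Lemma 1. In $\mathcal I$, any known positive lower bound on the eigenvalues would do, by a change of units. The moment bound in $\mathcal I_8$ is mild, since bounded eighth moments and $\Sigma\succeq I$ give $O(N^4)$.

## 3. Two examples

**Example 1.** Fix $h_1,\dots,h_k\in\mathbb R^N$ and a probability vector $p$. Let $Y_t=\sigma_th_{J_t}$, where the $J_t$ have law $p$, the $\sigma_t$ are fair signs, and all are independent. If $T_j$ counts the times with $J_t=j$, then
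$$\Sigma-S=\sum_j(p_j-T_j/T)h_jh_j'.$$
We draw $p$ from the Dirichlet law with all parameters equal to $2$. This choice gives the exact constant in Theorem 2.

**Example 2.** Let $q=n^{-2/3}/2$. Independently over time, with probability $q$ there is a common shock $Y_t=\pm q^{-1/8}\mathbf 1$ with a fair sign. Otherwise $Y_t$ consists of independent fair signs. Then $\mathbb EY_{ti}^8\le2$, $\mathbb E|Y_t|^4\ge N^2$, $F\preceq2I$ and
$$\Sigma-F=q^{3/4}(\mathbf{11}'-I),\qquad\|\Sigma-F\|_2^2=2^{-3/2}N(N-1)/n .$$
Now $\|\Sigma\|_2^2=\|\Sigma-F\|_2^2+\|F\|_2^2$, and for iid data $T\tau=\mathbb E|Y_t|^4-\|\Sigma\|_2^2$. So this law belongs to $\mathcal P_\gamma$ for large $N$.

## 4. Asymptotics for the probability of improvement

By (1), a positive gain requires $\langle D,\Sigma-S\rangle>0$. The negative results bound the probability of this event. Uniform statements are proved along an arbitrary sequence of laws in the class. We need four lemmata.

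**Lemma 1.** *In Example 1 let $k\ge2$. For any matrix $D$ computed from the data, the probability averaged over $p$ satisfies*
$$P(\langle D,\Sigma-S\rangle>0)\le\Phi\Big(\frac{2k}{\sqrt T}\Big(1+\frac{4k}T\Big)\Big)+C\frac{k^{5/6}}{\sqrt T},$$
*with $C$ absolute. As $k\to\infty$, with prior probability tending to one,*
$$\sum_jp_j^2\le2/k,\qquad\sum_jp_j^{-3}\le k^5.\tag{4}$$

**Proof.** Condition on all $(J_t,\sigma_t)$ and on any randomization. Put $d_j=h_j'Dh_j$ and $c_j=d_j-\sum_id_iT_i/T$. Then
$$\langle D,\Sigma-S\rangle=\sum_jc_jp_j,\qquad\sum_jc_jT_j=0 .$$
We may suppose that some $c_j\ne0$. Under the posterior, $p_j=G_j/\sum_iG_i$, where the $G_j$ are independent and $G_j$ is a sum of $m_j:=T_j+2$ independent standard exponentials. The variable $\sum_jc_jG_j$ has mean $2\sum_jc_j$ and variance $\omega^2:=\sum_jc_j^2m_j$. Also $\sum_jm_j|c_j|^3/\omega^3\le\max_jm_j^{-1/2}$.

With $b=k/T$, the Cauchy–Schwarz inequality gives
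$$\sum_jc_j=\sum_jc_j(1-bT_j)\le\omega\sqrt Q,$$
where
$$Q:=\sum_j\frac{(1-bT_j)^2}{m_j}=(1+2b)^2\sum_j\frac1{m_j}-(1+2b)\frac{k^2}T .$$
By the Berry–Esseen theorem, the posterior probability is at most
$$\Phi(2\sqrt Q)+C\max_jm_j^{-1/2}.\tag{5}$$

Given $p$, the count $T_j$ is binomial, so the mean of $\{(T_j+1)(T_j+2)\}^{-1}$ is at most $(Tp_j)^{-2}$. Moreover $p_j$ is Beta$(2,2k-2)$. By Jensen's inequality, for $0<r<2$,
$$T^r\,\mathbb Em_j^{-r}\le\mathbb Ep_j^{-r}=\frac{\Gamma(2-r)\Gamma(2k)}{\Gamma(2k-r)}.\tag{6}$$
Taking $r=1$ gives $\mathbb EQ\le(1+2b)(1+4b)k^2/T$. Taking $r=3/2$ gives
$$\mathbb E\max_jm_j^{-1/2}\le(k\,\mathbb Em_1^{-3/2})^{1/3}\lesssim k^{5/6}T^{-1/2}.$$
Since $x\mapsto\Phi(2\sqrt x)$ is concave, averaging (5) proves the bound.

The law of large numbers for Gamma(2) variables gives $k\sum_jp_j^2\to3/2$ in probability. By (6), $\sum_jp_j^{-3}\le(\sum_jp_j^{-7/4})^{12/7}=O_p(k^{33/7})$. This proves (4). □

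We use the covariance inequality of Dehling and Philipp [6, Lemma 2.2]. Suppose Hilbert space valued variables $\xi,\eta$ generate sigma fields with strong mixing coefficient $\theta$. Then
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le15\,\theta^{1-2/r}\|\xi\|_{L_r}\|\eta\|_{L_r},\qquad2<r\le\infty.\tag{7}$$

**Lemma 2.** *Under Condition 1, for any scalar or matrix valued function $\phi$,*
$$\mathbb E\Big\|T^{-1/2}\sum_t\{\phi(Y_t)-\mathbb E\phi(Y_t)\}\Big\|_2^2\lesssim(\mathbb E\|\phi(Y_1)\|_2^3)^{2/3}.$$

**Proof.** Expand the square, apply (7) with $r=3$, and use $\sum_j\theta_j^{1/3}\lesssim1$. □

Write $Y$ for $Y_1$, $\rho:=|Y|^2/N$ and $Z:=\sqrt T(S-\Sigma)/N$. On $\mathcal P_\gamma$ we have $\mathbb E\rho^4\le M$. Hence Lemma 2 and Condition 2 give
$$\mathbb E\|Z\|_2^2=T\tau/N^2\asymp1,\qquad\operatorname{tr}Z=O_p(1).$$

**Lemma 3.** *If $T\to\infty$ and $T\le n^2$, then uniformly over $\mathcal P_\gamma$,*
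$$\|Z\|_2^2=\mathbb E\|Z\|_2^2+o_p(1),\qquad\|Z\|_{op}=O_p(T^{-1/48}).$$

**Proof.** Let $K=T^{1/16}$ and $\phi(Y)=N^{-1}YY'1\{\rho\le K\}$. Put $\zeta_t=\phi(Y_t)-\mathbb E\phi(Y)$ and $V=T^{-1/2}\sum_t\zeta_t$. Since $\mathbb E\rho^31\{\rho>K\}\le M/K$, Lemma 2 gives $\mathbb E\|Z-V\|_2^2\lesssim T^{-1/24}$. It is therefore enough to treat $V$.

For a fixed symmetric $B$, we have $|\langle B,\phi(Y)\rangle|\le\|B\phi(Y)\|_2$ and
$$\mathbb E\|B\phi(Y)\|_2^3\le K^2\|B\|_2\frac{\mathbb E|BY|^2}N\le K^2\|B\|_2^3\frac{\|\Sigma\|_2}N\lesssim T^{-1/8}\|B\|_2^3 .$$
Let $\tilde V$ be an independent copy of $V$. Applying Lemma 2 conditionally on $B=\tilde V$,
$$\mathbb E\langle V,\tilde V\rangle^2+\mathbb E\|\tilde VV\|_2^2\lesssim T^{-1/12}.\tag{8}$$

Let $\Lambda(A_1,A_2,A_3,A_4)$ be either $\langle A_1,A_2\rangle\langle A_3,A_4\rangle$ or $\operatorname{tr}(A_1A_2A_3A_4)$. We claim that
$$\mathbb E\Lambda(V,V,V,V)-\mathbb E\{\Lambda(V,V,\tilde V,\tilde V)+\Lambda(V,\tilde V,V,\tilde V)+\Lambda(V,\tilde V,\tilde V,V)\}=O(K^4/T).\tag{9}$$
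The left side is $T^{-2}\sum\kappa(t_1,\dots,t_4)$, where $\kappa$ is the same expression formed from $\zeta_{t_1},\dots,\zeta_{t_4}$. As in [7], split the four times at their largest gap, of length $j$. If $j=0$, then $|\kappa|\lesssim K^4$.

If $j\ge1$, replace the later group of variables by an independent copy of that group. This turns $\kappa$ into a sum of joint cumulants of two independent groups, which is zero. To bound the change, sum first over the matrix indices that are internal to each group. This writes $\Lambda$ as an inner product of two arrays, one from each group. By Cauchy–Schwarz, each array has norm at most the product of the Frobenius norms in its group. Hence (7) with $r=\infty$ bounds the change in the first term by $O(K^4\theta_j)$. The other three terms are handled in the same way, one pair at a time, conditionally on the other pair.

Thus $|\kappa|\lesssim K^4\theta_j$. There are $O(T(j+1)^2)$ quadruples with largest gap $j$, so (9) follows from $a>3$.

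The two choices of $\Lambda$ give
$$\operatorname{Var}\|V\|_2^2=2\mathbb E\langle V,\tilde V\rangle^2+O(T^{-3/4}),\qquad\mathbb E\operatorname{tr}V^4\le3\mathbb E\|\tilde VV\|_2^2+O(T^{-3/4}).$$
Both are $O(T^{-1/12})$ by (8). □

The last lemma is a Hunt–Stein argument with the triangular group, which James and Stein [9] used for expected loss. For $T\ge N$, let $U$ be the lower triangular Cholesky factor of the sample covariance of $T$ independent $N(0,I)$ vectors.

**Lemma 4.** *For $T\ge N$,*
$$\pi(\mathcal G)=\sup_BP(\langle B,(U'U)^{-1}-I\rangle>0),$$
*where $B$ ranges over symmetric matrices with $\|B\|_2=1$.*

**Proof.** Write $\Sigma=AA'$ and $S=LL'$ in Cholesky form. Then $L=AU$, with $U$ distributed as above, and
$$\langle D,\Sigma-S\rangle=\langle L'DL,(U'U)^{-1}-I\rangle.\tag{10}$$
Take $D=uD_0/\|D_0\|_2^2$ with $D_0=(L')^{-1}BL^{-1}$ and $u>0$. By (1), the gain is positive exactly when $\langle B,(U'U)^{-1}-I\rangle>u/2$. Letting $u\downarrow0$ gives one inequality.

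For the other, sufficiency lets us take $D$ to be a randomized function of $L$. The lower triangular matrices with positive diagonal form a solvable, hence amenable, group. Let $\nu$ be its right Haar measure. By Reiter's condition (see [3]) there are probability densities $\varphi_m$ such that
$$\int|\varphi_m(lx^{-1})-\varphi_m(l)|\,\nu(dl)\to0\quad\text{for every group element }x .$$
Draw $A$ from $\varphi_m$. Given $U=x$, the density of $L$ is $\varphi_m(lx^{-1})$. By dominated convergence, the law of $(L,U)$ is within $o(1)$ in total variation of a product law with the same second marginal. Under that product law, $L'DL$ is independent of $U$, so (10) is positive with probability at most the stated supremum. Let $m\to\infty$. □

We turn to the theorems.

**Proof of Theorem 1(1).** Let $k$ be the largest power of two not exceeding $N\wedge(n^{1/2}T^{1/4})$. Then $k\to\infty$, $k=o(\sqrt T)$, and eventually $k\ge n/2$.

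Let $H$ be the $N\times k$ matrix whose first $\ell=\lfloor N^{\gamma/2}/2\rfloor$ rows consist of ones, and whose other rows run cyclically through the rows of a $k\times k$ Hadamard matrix. Use its columns in Example 1. The coordinates of $Y_t$ are then signs, and $F=\hat F=I$.

Since $H'H\preceq\ell\mathbf{11}'+2NI$,
$$\|\Sigma\|_2=\|\operatorname{diag}(p)^{1/2}H'H\operatorname{diag}(p)^{1/2}\|_2\le\ell+2N|p|.$$
Under (4) this is at most $5N^{\gamma/2}$, and also at most $N/2+o(N)$. Hence eventually $T\tau=N^2-\|\Sigma\|_2^2\ge N^2/2$. The first $\ell$ coordinates coincide, so eventually $\|\Sigma-F\|_2^2\ge\ell(\ell-1)\ge N^\gamma/5$.

Thus the law belongs to $\mathcal P_\gamma$ with prior probability tending to one. By Lemma 1, the averaged probability of a positive gain is at most $1/2+o(1)$, uniformly over estimators. The same bound follows for the infimum over the class. □

**Proof of Theorem 1(2).** Put $A=(I+\Sigma/\lambda)^{-1/2}$ and $W=AZA$. Since $(I-A)^2\preceq\Sigma/\lambda$,
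$$N^{-1}\mathbb E|(I-A)Y|^2\le\frac{\|\Sigma\|_2^2}{N\lambda}\le\frac{Ms\sqrt T}n\to0 .$$
Also
$$\|N^{-1}(I-A)YY'\|_2^3\le(N^{-1}|(I-A)Y|^2)^{1/3}\rho^{8/3},$$
and the mean of the right side tends to zero by Hölder's inequality. Lemma 2 now gives $\|Z-W\|_2\le2\|(I-A)Z\|_2=o_p(1)$. With $\phi(Y)=|AY|^2/N$ it also gives $\operatorname{tr}W=O_p(1)$. By Lemma 3 and $s\le\log T$,
$$\|W\|_2^2=\mathbb E\|Z\|_2^2+o_p(1),\qquad s\|W\|_{op}=o_p(1).\tag{11}$$

Let $\hat v=\operatorname{tr}(S)/N$ and
$$D_0:=f(\hat F)-f(S)=\lambda^2(S+\lambda I)^{-1}-\lambda^2(\hat v+\lambda)^{-1}I.$$
We have $S-\Sigma=\lambda sZ$ and $S+\lambda I=\lambda A^{-1}(I+sW)A^{-1}$. Therefore
$$\langle D_0,\Sigma-S\rangle=\lambda^2s^2\operatorname{tr}\{W^2(I+sW)^{-1}\}+\lambda^2s\Big(\frac\lambda{\hat v+\lambda}\operatorname{tr}Z-\operatorname{tr}W\Big)=\mathrm I+\mathrm{II}.$$
As $\lambda^2s^2=N^2/T$, (11) gives $\mathrm I=\tau(1+o_p(1))$. The traces are $O_p(1)$, so $\mathrm{II}=O_p(\tau/s)=o_p(\tau)$.

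The function $f$ is 1-Lipschitz on $[0,\infty)$ and $\hat F$ is scalar. Hence $\hat\alpha\|D_0\|_2^2\le\hat\alpha\|S-\hat F\|_2^2\le\hat\tau$. Substituting $D=\hat\alpha D_0$ in (1) proves (3). The choice $\hat\tau=N^2/(MT)\le\tau$ shows that $\pi(\mathcal P_\gamma)\to1$. □

**Proof of Theorem 1(3).** By (1), some $\alpha>0$ gives a positive gain exactly when the following quantity is positive:
$$\langle\hat F-S,\Sigma-S\rangle=\langle\Sigma-F,S-\Sigma\rangle+\frac{N^2}T\Big\{\|Z\|_2^2-\frac{(\operatorname{tr}Z)^2}N\Big\}=\mathrm I+\mathrm{II}.$$

In Example 2, let $\delta_t$ indicate a common shock. When $\delta_t=0$, the variable $Y_t'(\mathbf{11}'-I)Y_t$ has mean zero and variance $2N(N-1)$. Hence
$$\mathrm I=q^{1/2}N(N-1)\,T^{-1}\sum_t(\delta_t-q)+O_p(q^{3/4}N/\sqrt T).$$
The first term has standard deviation of order $qN^2/\sqrt T$. If $T/n^{4/3}\to\infty$, then $q\sqrt T\to\infty$, so this term is asymptotically normal and dominates $\mathrm{II}=O_p(N^2/T)$. It also dominates the remainder, because $q^{1/4}N\to\infty$. The probability therefore tends to $1/2$.

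Now let $T/n^{4/3}\to0$ and take any iid law in $\mathcal P_\gamma$. Put $X=Y'(\Sigma-F)Y$. Since $\|\Sigma-F\|_2\le\|\Sigma\|_2$,
$$\mathbb E|X|\le\|\Sigma\|_2^2\lesssim N^2/n,\qquad\mathbb EX^4\le\|\Sigma\|_2^4\,\mathbb E|Y|^8\lesssim N^8/n^2 .$$
Hölder's inequality gives $\mathbb EX^2\lesssim N^4n^{-4/3}$, so $\mathrm I=o_p(N^2/T)$. By Lemma 3, $\mathrm{II}=\tau(1+o_p(1))$. Inequality (3) follows from (1). □

**Proof of Theorem 2(1).** If $S$ is singular, let $D$ be the orthogonal projection on its kernel. Then $g=2\operatorname{tr}(D\Sigma)-\operatorname{tr}D>0$. This settles the case $T<N$.

If $S$ is invertible, let $D=uS^{-1}/\|S^{-1}\|_2^2$ with $u>0$, and put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. By (1), the gain is positive exactly when
$$\operatorname{tr}W^{-1}-N>u/2.\tag{12}$$
Since $x^{-1}-1\ge-\log x$, failure implies $\det W\ge e^{-u/2}$.

The squared determinant of $N$ independent vectors with identity second moment has mean $N!$, by expansion over permutations. The Cauchy–Binet formula then gives the classical identity (see [5])
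$$\mathbb E\det W=T^{-N}\binom TNN!=\prod_{i=0}^{N-1}(1-i/T)\le e^{-N(N-1)/(2T)}.$$
Apply Markov's inequality and let $u\downarrow0$. □

**Proof of Theorem 2(2).** In Example 1 take $k=N$ and $h_j=Ne_j$, with $e_j$ the coordinate vectors. Then $\Sigma=N^2\operatorname{diag}(p)$ and $\mathbb E(Y'\Sigma^{-1}Y)^4=\sum_jp_j^{-3}$. Under (4), $p_j\ge N^{-5/3}$ and the law is in $\mathcal I_8$. Lemma 1 gives $\limsup\pi(\mathcal I_8)\le\Phi(2\sqrt c)$, also for $c=0$.

For the converse let $c>0$, and use the estimator of the previous proof with $u=1/N$. Put
$$X_t=T^{-1/2}\Sigma^{-1/2}Y_t,\quad w_t=|X_t|^2,\quad\xi_t=X_tX_t'-I/T,\quad R=\sum_t\xi_t=W-I .$$
Let $v=T\,\mathbb Ew_1^2\ge N^2/T$ and $\eta=T\,\mathbb Ew_1^4\le N^5/T^3\to0$. Using $2w_1w_2\le w_1^2+w_2^2$,
$$J:=T^2\,\mathbb E\,w_1w_2(X_1'X_2)^2\le T\,\mathbb Ew_1^3\le\sqrt{v\eta}=o(v).$$

First we expand $\|R\|_2^2$. The diagonal terms satisfy
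$$\sum_t\|\xi_t\|_2^2=\sum_tw_t^2+O_p(N/T)=v+o_p(1).$$
A covariance operator is dominated by the corresponding second moment operator, so $\mathbb E\langle\xi_1,\xi_2\rangle^2\le\mathbb E(X_1'X_2)^4\le J/T^2$. The off-diagonal sum thus has mean zero and variance at most $2J$. Hence $\operatorname{tr}R^2=v(1+o_p(1))$.

Next, $\mathbb E\xi_1^2\preceq\mathbb Ew_1X_1X_1'$, so
$$\mathbb E\operatorname{tr}R^4\le T\,\mathbb E\operatorname{tr}\xi_1^4+3T^2\operatorname{tr}\{(\mathbb E\xi_1^2)^2\}\le\eta+N/T^3+3J=o(v).$$
By Cauchy–Schwarz, $\operatorname{tr}R^3=o_p(v)$.

For $x>-1$ we have $(1+x)^{-1}-1\ge-x+x^2-x^3$. In view of (12), the gain is positive whenever $\operatorname{tr}R<v(1+o_p(1))$. Now $\operatorname{tr}R$ is a centered iid sum with variance $v-N^2/T$. Pass to a subsequence on which this variance tends to $z\in[0,\infty]$. If $z$ is $0$ or $\infty$, Chebyshev's inequality shows that the probability of the last event tends to one. Otherwise $\eta\to0$ gives Lyapunov's condition, and the probability tends to
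$$\Phi\big((z+c)/\sqrt z\big)\ge\Phi(2\sqrt c).\qquad\square$$

**Proof of Theorem 3.** Let $c<\infty$, so that $N^2/T\to0$. We evaluate the supremum in Lemma 4. All estimates below are uniform in $B$.

By Bartlett's decomposition, the entries of $U$ are independent, with $TU_{ii}^2\sim\chi^2_{T-i+1}$ and $U_{ij}\sim N(0,1/T)$ for $i>j$. Write $\Delta=U-I$ and $\Xi=\Delta-\mathbb E\Delta$. The matrix $\mathbb E\Delta$ is diagonal, with entries $-i/(2T)+O(1/T)$. The entries of $\Xi$ have fourth moments $O(T^{-2})$.

We have $\|\Delta\|_2=O_p(N/\sqrt T)$. Also $\|\Delta\|_{op}=O_p(\sqrt{N/T})$: bound the diagonal by its Frobenius norm, and compare the rest with a full Gaussian matrix by Jensen's inequality. The Neumann series for $U^{-1}$ gives
$$(U'U)^{-1}-I=-\Delta-\Delta'+\Xi^2+(\Xi')^2+\Xi\Xi'+R,$$
where $\|R\|_2=O_p(N^2/T^{3/2})=o_p(T^{-1/2})$. Here $R$ collects the terms of order three or more and the quadratic terms containing $\mathbb E\Delta$.

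The expression $\langle B,2\Xi^2+\Xi\Xi'\rangle$ is a quadratic form in independent centered variables, and its squared coefficients sum to $O(N)$. Its variance is therefore $O(N/T^2)=o(1/T)$. Its mean is $T^{-1}\sum_iiB_{ii}+O(\sqrt N/T)$, and $-2\langle B,\mathbb E\Delta\rangle$ has the same expansion. Consequently
$$\sqrt{T/2}\,\langle B,(U'U)^{-1}-I\rangle=-\sqrt{2T}\,\langle B,\Xi\rangle+\sqrt{2/T}\sum_iiB_{ii}+o_p(1).$$

The variables $\sqrt{2T}\,\Xi_{ii}$ converge to $N(0,1)$ in law and in second moment, uniformly in $i$. They can thus be coupled independently to standard normals, with mean square errors tending to zero uniformly. Since $\sum_iB_{ii}^2+2\sum_{i>j}B_{ij}^2=1$, the first term on the right is a standard normal variable plus $o_p(1)$.

The second term is largest for $B$ proportional to $\operatorname{diag}(1,\dots,N)$, where it equals $(2\sum_ii^2/T)^{1/2}\to\sqrt{2c/3}$. This proves the theorem for finite $c$.

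If $c=\infty$, fix $c'\in(0,\infty)$ and modify only the leading block of $S$ of size $\lfloor(c'T)^{1/3}\rfloor$. This gives $\liminf\pi(\mathcal G)\ge\Phi(\sqrt{2c'/3})$. Let $c'\to\infty$. □
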